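# Exact Tail Thresholds for the Individual Sample Analysis of the Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gibbs algorithm with bounded loss, i.i.d. data and fixed inverse temperature, Zhu and Bu showed that the symmetrized KL information between the hypothesis and the dataset is asymptotically the sum of its individual sample counterparts. We determine how far boundedness can be relaxed to a tail bound. Consider all nondegenerate problems whose non-negative loss has, uniformly over hypotheses, an integrable tail of order $O(T(x))$. The equivalence holds for all of them if and only if $T(x)=o(x^{-2}\log x)$. Three related statements have different exact thresholds. The same equivalence for mutual information needs $o(x^{-3/2}\log x)$, the equivalence of mutual and lautum information needs $O(x^{-2})$, and that of individual sample $\chi^2$ and symmetrized KL information needs an exponential tail. For tails $x^{-q}$ with $1<q<2$, the individual sample sum can be too small by a factor $n^{2/q-1-o(1)}$ along a sequence of sample sizes $n$, and this exponent is optimal.

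## I. Introduction

The generalization error of a learning algorithm can be bounded by the information that its output carries about the training set [1], [2]. Bu, Zou and Veeravalli [3] sharpened these bounds by using the information about one sample at a time, which is also easier to estimate.

For the Gibbs algorithm the connection is exact. Aminian et al. [4] showed that its generalization error is proportional to the symmetrized KL information between the hypothesis and the whole dataset. Zhu and Bu [5] proved that this quantity is asymptotically the sum of the individual sample symmetrized KL informations. They also found its leading constant, showed that mutual and lautum information each contribute half of it, and showed that individual sample $\chi^2$ information is asymptotically the same as its symmetrized KL counterpart.

These results assume a bounded loss. In [5] that assumption is described as a technical device, and a Gaussian example suggests that it can be weakened. This paper finds the weakest tail bound, uniform over hypotheses, under which each conclusion survives.

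- In Section III, we bound the gaps between joint and individual sample information for unbounded losses at finite sample size.
- In Section IV, we give four necessary and sufficient tail conditions. We also determine the worst-case order of the symmetrized KL gap for tails $x^{-q}$ with $1<q<3$.
- In Section V, we describe the constructions behind the lower bounds. Each produces one learning problem that does not change with the sample size.

## II. Preliminaries

### A. Relevant Information Measures

Mutual information and lautum information [6] are
$$I(X;Y)=D(P_{X,Y}\Vert P_X\otimes P_Y),\qquad L(X;Y)=D(P_X\otimes P_Y\Vert P_{X,Y}).$$
Their sum is the symmetrized KL information $I_{\rm SKL}(X;Y)$. We also use $I_{\chi^2}(X;Y)=\chi^2(P_{X,Y}\Vert P_X\otimes P_Y)$. Logarithms are natural, and $h$ is the binary entropy.

### B. Generalization Error in Supervised Learning

A *problem* consists of standard Borel spaces $\mathcal W,\mathcal Z$, a prior probability $\pi$, a data distribution $\mu$, and a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$. The dataset $S=(Z_1,\dots,Z_n)$ has law $\mu^n$. Write $L_e(w,S)=\frac1n\sum_i\ell(w,Z_i)$ and $L_\mu(w)=\mathbb E\,\ell(w,Z)$.

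The inverse temperature $\gamma>0$ is fixed throughout. The Gibbs algorithm and its population version are
$$P_{W|S}(dw)\propto e^{-\gamma L_e(w,S)}\pi(dw),\qquad P_W^\infty(dw)\propto e^{-\gamma L_\mu(w)}\pi(dw).\tag{1}$$
Let ${\rm gen}=\mathbb E[L_\mu(W)-L_e(W,S)]$. By [4, Theorem 1],
$$I_{\rm SKL}(W;S)=\gamma\,{\rm gen}.\tag{2}$$

### C. Other Notations

We abbreviate
$$G_n=I_{\rm SKL}(W;S),\quad \tilde G_n=\sum_iI_{\rm SKL}(W;Z_i),\quad I_n=I(W;S),\quad \tilde I_n=\sum_iI(W;Z_i).$$
The tail of a problem is
$$F(x)=\sup_w\mu\big(\ell(w,Z)>x\big).$$
**We always assume that $m=\int_0^\infty F(x)\,dx$ is finite.** Thus $L_\mu\le m$ and $G_n\le\gamma m$. The constant appearing in [5, Theorem 2] is
$$\sigma^2=\mathbb E_\mu\Big[{\rm Var}_{W\sim P_W^\infty}\big(\ell(W,Z)-L_\mu(W)\big)\Big]\in[0,\infty].\tag{3}$$
If $\sigma^2=0$, the loss is almost everywhere a function of $w$ plus a function of $z$, so $W$ is independent of $S$. We call a problem *nondegenerate* if $\sigma^2>0$.

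**Definition 1.** For a nonincreasing $T:(0,\infty)\to(0,\infty)$, let $\mathcal C(T)$ be the class of nondegenerate problems with $m<\infty$ and $F(x)=O(T(x))$ as $x\to\infty$.

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=\Theta(g)$. Positive constants $c,C$ may change between occurrences.

## III. Non-asymptotic Results

Put $t=\gamma/n$. For a truncation level $b\ge1$, define
$$\begin{aligned}\theta&=\int_0^\infty2\min(x,1)F(x/t)\,dx,&\tau&=\int_b^\infty F(x/t)\,dx,\\ \lambda&=4nF(b/t),&\kappa&=b\lambda+n\tau.\end{aligned}\tag{4}$$
We call $z$ an *outlier* if $t\ell(w,z)>b$ on a set of hypotheses of $P_W$-mass greater than $1/4$. The expected number of outliers in $S$ is at most $\lambda$.

**Theorem 1.** *Let $m<\infty$, $n\ge2$ and $b\ge1$. Put $\varepsilon_n=C_0e^{4b}n\theta(I_n+\theta)$, where $C_0$ is a universal constant. Then $I_n\le n\theta$ and*
$$0\le G_n-\tilde G_n\le\varepsilon_n+4\kappa.\tag{5}$$
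*If $\lambda\le e^{-2}$, then also*
$$0\le I_n-\tilde I_n\le\varepsilon_n+\frac{2I_n}{\log(1/\lambda)}+\lambda\big[h(\lambda)+2\gamma m\lambda+\kappa\big].\tag{6}$$

The proof is in Appendix A. Outliers enter (5) through $\kappa$, but enter (6) through $\lambda\kappa$. This extra factor is the reason that mutual information tolerates heavier tails.

**Remark 1.** The first inequality in (5) shows that, in our setting, only one of the two signs allowed for in [5, Remark 1] occurs.

## IV. Asymptotic Results

### A. Tail Thresholds

To turn Theorem 1 into relative bounds, we need a lower bound on the information that allows infinite variance.

**Lemma 1.** *If $m<\infty$, then $\liminf_n nI_n\ge c\,\sigma^2$, where $c>0$ depends only on $\gamma$ and $m$. This includes the case $\sigma^2=\infty$.*

Our main result follows.

**Theorem 2.** *Fix $\gamma>0$ and a positive nonincreasing function $T$. Each statement below holds for every problem in $\mathcal C(T)$ if and only if $T$ satisfies the condition beside it.*

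| | Statement as $n\to\infty$ | Condition as $x\to\infty$ |
|---|---|---|
| (a) | $\sum_iI_{\rm SKL}(W;Z_i)\sim I_{\rm SKL}(W;S)$ | $T(x)=o(x^{-2}\log x)$ |
| (b) | $\sum_iI(W;Z_i)\sim I(W;S)$ | $T(x)=o(x^{-3/2}\log x)$ |
| (c) | $I(W;S)\sim L(W;S)$ | $T(x)=O(x^{-2})$ |
| (d) | $I_{\chi^2}(W;Z_1)\sim I_{\rm SKL}(W;Z_1)$ | $T(x)=O(e^{-cx})$ for some $c>0$ |

*In the same sense, the condition in (a) is necessary and sufficient for $G_n-\tilde G_n=o(1/n)$, and that in (c) for $nG_n\to\gamma^2\sigma^2$. All the counterexamples have $\sigma^2<\infty$.*

Sufficiency is proved in Appendix B and necessity in Appendix C.

For bounded losses, (a), (c) and (d) are Corollary 4, Theorem 4 and Corollary 2 of [5], and the $o(1/n)$ estimate is its Theorem 3. Statement (b) is not given there. Together, (b) and (c) yield $n^2I(W;Z_1)\to\gamma^2\sigma^2/2$ whenever $F(x)=O(x^{-2})$. This sharpens the $O(n^{-2})$ estimate of [5, Corollary 3].

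**Corollary 1.** *Let $q>1$, and consider all nondegenerate problems with $\sup_w\mathbb E\,\ell(w,Z)^q<\infty$. Each of (a) and (c) holds for all of them exactly when $q\ge2$, and (b) does so exactly when $q\ge3/2$. No finite $q$ guarantees (d).*

Indeed, Markov's inequality gives sufficiency. For necessity, take $T(x)=x^{-q'}$ with $q'$ between $q$ and the threshold, or $T(x)=e^{-\sqrt x}$ for (d).

### B. Asymptotics of the Gap

For power tails we can measure the size of the gap on both sides of the threshold in (a).

**Theorem 3.** *Fix $\gamma>0$ and let $T(x)=x^{-q}$.*

1. *If $1<q<3$, every problem in $\mathcal C(T)$ satisfies*
$$G_n-\tilde G_n=O\big((n\log n)^{1-q}\big).$$
*Some problem in the class attains this order along a subsequence.*
2. *If $1<q<2$, every problem in $\mathcal C(T)$ satisfies $G_n/\tilde G_n=O(n^{2/q-1})$. For some problem in the class, along a subsequence,*
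$$G_n/\tilde G_n\ge c\,n^{2/q-1}(\log n)^{1/q-1}.$$

By (2), the estimate $\tilde G_n/\gamma$ can therefore understate the generalization error by a power of $n$.

### C. Comparison with Heavy-Tailed Generalization Bounds

Generalization bounds are known for losses with finitely many moments [7], for the tilted Gibbs posterior under moment conditions [8], and for heavy-tailed rewards [9]. Those works bound the generalization error in terms of information measures. Theorem 2 concerns when different information measures agree to first order. To our knowledge, the closest earlier results on that question are those of [5].

Our conditions are worst-case statements over a class, so a particular problem with a heavier tail may still satisfy the equivalences. They are also uniform in $w$. They do not cover the Gaussian example of [5], whose population risk is unbounded.

## V. Examples

Most of our counterexamples are assembled from finite problems. A *block* with parameters $(M,p)$ is a finite problem with $\ell\le M/2$ and a null sample $0$, such that $\ell(\cdot,0)=0$ and $\mu(Z\ne0)=p$.

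**Lemma 2.** *For each $M$ in an unbounded set, let a block and a sample size $n(M)$ be given. Suppose that, as $M\to\infty$,*
$$p=O(T(M)),\qquad pM\to0,\qquad n(M)\to\infty,\qquad 0<\sigma^2\to0.$$
*Then there are a problem in $\mathcal C(T)$ with $\sigma^2<\infty$ and a sequence $M_k\to\infty$ with the following property. At $n=n(M_k)$, each of*
$$G_n,\quad\tilde G_n,\quad I_n,\quad G_n-\tilde G_n,\quad I_n-\tilde I_n$$
*exceeds its value for block $M_k$ by a number in $[0,1/n]$.*

**Outliers that cancel.** Let $\mathcal W=\{0,1\}$ and $\pi(1)/\pi(0)=e^{-v}$. Let $\mathcal Z=\{0,\pm1\}$ and $\mu(1)=\mu(-1)=p/2$. Set $\ell(0,1)=\ell(1,-1)=M/2$, with all other losses zero. Write $u=\gamma M/(2n)$ and $\alpha=np$.

**Lemma 3.** *If $n\to\infty$, $\alpha\to0$, $v\to\infty$ and $v\le u/2$, then eventually*
$$G_n\ge\alpha u/3,\qquad\tilde G_n\le5\alpha\log(1/\alpha),\qquad I_n\le\alpha(v+1),\qquad0<\sigma^2\le pM^2e^{-v}.$$

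One non-null sample shifts the posterior log-odds by $u$. Once the other samples are averaged out, the chance that they cancel it limits the shift to $O(\log(1/\alpha))$. This produces the logarithm in (a).

**Outliers that act in pairs.** Put
$$p=M^{-3/2}\log M,\qquad d=\lceil\log M\rceil,\qquad n=\lfloor\gamma M/(16d)\rfloor.$$
Let $\mathcal W=\{*\}\cup\{\pm1\}^d$. The prior is uniform within the cube and gives the cube odds $e^{-12d}$ against $*$. Non-null samples are uniform on $\{\pm1\}^d$. For such a sample $z$, set
$$\ell(*,z)=8dn/\gamma,\qquad\ell(w,z)=n\,d_H(w,z)/\gamma\quad(w\ne*),$$
where $d_H$ is Hamming distance. These losses are at most $M/2$.

**Lemma 4.** *As $M\to\infty$, this block has $I_n=O(1/n)$, $I_n-\tilde I_n\ge c/n$ and $0<\sigma^2\to0$.*

**Estimating the mean.** For a positive example, take the uniform prior on $[-1,1]$, the loss $(w-z)^2$, and a nonconstant integrable $Z$. Adding a function of $z$ to the loss does not change (1), so we may use
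$$\ell(w,z)=w^2-2wz+2|z|\in[0,1+4|z|].$$
The relevant tail is thus that of $|Z|$. For Student data with two degrees of freedom, (a), (b) and (c) all hold, although $\sigma^2=\infty$ and $nG_n\to\infty$. Statement (b) holds for Student data with at least $3/2$ degrees of freedom.

## Appendix A: Non-asymptotic Results

**Notation.** For a measure $P$, write $P(f)=\int f\,dP$. Let $Z=Z_1$, let $Z'\sim\mu$ be independent of $(W,S)$, and let $S^-=(Z_2,\dots,Z_n)$. Define
$$X_z=t\ell(\cdot,z),\qquad\rho\propto\pi e^{-\sum_{i\ge2}X_{Z_i}},\qquad a_z=\rho(e^{-X_z}),\qquad\rho^z=\rho e^{-X_z}/a_z.$$
Then $\rho^Z=P_{W|S}$. The average of $\rho^z$ over $S^-$ is $P_{W|z}$, the law of $W$ given $Z=z$.

Put $\phi(r)=r\log r-r+1$ and $\omega(y)=\min(y^2,|y|)$. We use the elementary inequalities
$$\omega(y+y')\le4\omega(y)+4\omega(y'),\qquad\min(K,e^y)-1-y\le K\omega(y)\quad(K\ge1).\tag{7}$$
For every $w$, we have $\mathbb E\,\omega(X_Z(w))\le\theta$ and $\mathbb E(X_Z(w)-b)_+\le\tau\le\theta$.

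### A. Basic Estimates

The normalizing constant of $P_{W|S}$ lies between $e^{-\sum_i\pi(X_{Z_i})}$ and $1$. Jensen's inequality therefore gives
$$P_W\ge e^{-\gamma m}\pi\ge e^{-2\gamma m}P_W^\infty,\qquad D(P_{W|S}\Vert P_W)\le\gamma m+\sum_i\pi(X_{Z_i}).\tag{8}$$
Also $0\le-\log a_z\le\rho(X_z)$ and $\rho^z(X_z)\le\rho(X_z)$, so these quantities are integrable.

Since $a_z\le1$,
$$D(\rho^z\Vert\rho)+D(\rho\Vert\rho^z)=\rho(X_z)-\rho^z(X_z)\le\rho\big(X_z(1-e^{-X_z})\big)\le\rho(\omega(X_z)).$$
Using the independence of the samples, we obtain
$$\mathbb ED(\rho^Z\Vert\rho)\le\theta,\qquad I_n\le nI(W;Z|S^-)\le n\theta.\tag{9}$$

Let $\mathcal B=\{z:P_W(X_z>b)>1/4\}$ be the set of outliers. Markov's inequality gives $\mu(\mathcal B)\le\lambda/n$. Put
$$\bar a_z=P_W(e^{-X_z}),\qquad y_z=\log(a_z/\bar a_z).$$
For $z\notin\mathcal B$, we have $\bar a_z\ge\frac34e^{-b}$.

**Lemma 5.** *For a universal constant $C$,*
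$$\mathbb E[\omega(y_Z);Z\notin\mathcal B]\le Ce^{2b}\theta(I_n+\theta).$$

*Proof.* Let $\eta$ be the measure $(\sqrt{d\rho}-\sqrt{dP_W})^2$, and let $H$ be its total mass. Both depend only on $S^-$. Squared Hellinger distance is at most KL divergence. The triangle inequality through $\rho^Z$ and (9) thus give $\mathbb EH\le2(I_n+\theta)$.

For $z\notin\mathcal B$, put $a_z^+=\max(a_z,e^{-b}/2)$. Write $y_z=y_1-y_2$, where $y_1=\log(a_z^+/\bar a_z)$ and $y_2=\log(a_z^+/a_z)\ge0$. By (7), $\omega(y_z)\le4y_1^2+4y_2$.

First, $|y_1|\le2e^b|a_z-\bar a_z|$. By Cauchy–Schwarz,
$$(a_z-\bar a_z)^2\le2H\,(\rho+P_W)\big((1-e^{-X_z})^2\big).$$
Hence $\int_{\mathcal B^c}y_1^2\,d\mu\le16e^{2b}H\theta$.

Next, $y_2>x\ge0$ implies $a_z<e^{-b-x}/2$, and so $\rho(X_z>b+x)>1/2$. The same set has $P_W$-mass at most $1/4$. Therefore
$$\eta(X_z>b+x)\ge(2^{-1/2}-2^{-1})^2>1/24.$$
By Markov's inequality, the set of such $z$ has $\mu$-mass at most $24HF((b+x)/t)$. Integration over $x$ gives $\int_{\mathcal B^c}y_2\,d\mu\le24H\tau\le24H\theta$. Taking expectations finishes the proof. ∎

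### B. Proof of Theorem 1: Symmetrized KL Information

We start from
$$\tilde G_n=n\,\mathbb ED(P_{W|Z}\Vert P_{W|Z'}),\qquad G_n=n\,\mathbb ED(\rho^Z\Vert\rho^{Z'}).\tag{10}$$
The first is the pairwise form of symmetrized KL information (see [10]), obtained by inserting $P_W$ in the logarithm. The second is the replace-one identity of [11]. It follows from (2) by averaging
$$D(\rho^z\Vert\rho^{z'})=\rho^z(X_{z'}-X_z)-\log(a_z/a_{z'}).\tag{11}$$
Thus $G_n-\tilde G_n=n\,\mathbb E\Delta(Z,Z')$, where
$$\Delta(z,z')=\mathbb ED(\rho^z\Vert\rho^{z'})-D(P_{W|z}\Vert P_{W|z'}).$$
Joint convexity of KL divergence gives $\Delta\ge0$.

If $z$ or $z'$ is an outlier, we use (11) to get
$$\Delta(z,z')\le P_{W|z}(X_{z'})+\mathbb E\rho(X_z)\le2b+P_{W|z}\big((X_{z'}-b)_+\big)+\mathbb E\rho\big((X_z-b)_+\big).$$

If neither is an outlier, let $f=\min(X_{z'},b)-X_z$. The Donsker–Varadhan inequality states that $D(P_{W|z}\Vert P_{W|z'})\ge P_{W|z}(f)-\log P_{W|z'}(e^f)$. With (11), it gives
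$$\Delta(z,z')\le P_{W|z}\big((X_{z'}-b)_+\big)+\log\mathbb E\rho^{z'}(e^f)-\mathbb E\log(a_z/a_{z'}).$$
We have $\rho^{z'}(e^f)\le\min(e^b,a_z/a_{z'})$. Multiply the arguments of both logarithms by $\bar a_{z'}/\bar a_z\le2e^b$, and put $Y=y_z-y_{z'}$. By $\log x\le x-1$ and (7), the last two terms sum to at most
$$\mathbb E[\min(2e^{2b},e^Y)-1-Y]\le8e^{2b}\,\mathbb E[\omega(y_z)+\omega(y_{z'})].$$

Now average over $Z,Z'$. In each positive-part term, the measure is independent of the sample in the integrand, so the term has mean at most $\tau$. Therefore
$$G_n-\tilde G_n\le4b\lambda+2n\tau+16ne^{2b}\,\mathbb E[\omega(y_Z);Z\notin\mathcal B].$$
Lemma 5 proves (5). ∎

### C. Proof of Theorem 1: Mutual Information

Independence gives $I_n\ge\tilde I_n$. Let $U_i=Z_i$ if $Z_i\in\mathcal B$, and let $U_i$ be a blank symbol otherwise. With $U=(U_1,\dots,U_n)$,
$$I_n-\tilde I_n=\big[I(W;S|U)-nI(W;Z|U_1)\big]+\big[I(W;U)-nI(W;U_1)\big].\tag{12}$$

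*The first bracket.* The samples remain independent given $U$, so
$$I(W;S|U)\le nI(W;Z|U_1,S^-)=nI(W;Z|U_1)+nI(S^-;Z|W,U_1).$$
Only the event $Z\notin\mathcal B$ contributes to the last term. Let $J$ be the law of $(S^-,Z,W)$ given this event, and let $J^*\propto e^{y_Z}J$. The reweighting replaces the denominator $a_Z$ by $\bar a_Z$. Thus $S^-$ and $Z$ are conditionally independent given $W$ under $J^*$, and
$$I_J(S^-;Z|W)\le D(J\Vert J^*)=\log\mathbb E_Je^{y_Z}-\mathbb E_Jy_Z\le2e^b\,\mathbb E_J\omega(y_Z).$$
The last step uses $e^{y_Z}\le2e^b$ and (7). By Lemma 5, the first bracket is at most $\varepsilon_n$.

*The second bracket.* It vanishes if $\mu(\mathcal B)=0$. Otherwise, split $I(W;U)=\mathbb ED(P_{W|U}\Vert P_W)$ according to the number $N$ of outliers.

For $N=0$, let $s=\mathbb P(N\ge1)\le\lambda$. Let $P^0$ and $P^1$ be the laws of $W$ given $N=0$ and $N\ge1$. The density $dP^1/dP_W$ is at most $1/s$, and $\phi(r)/(r-1)^2$ is decreasing. The contribution of $N=0$ is therefore
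$$(1-s)D(P^0\Vert P_W)\le\frac{s^2}{1-s}\chi^2(P^1\Vert P_W)\le\frac{sD(P^1\Vert P_W)}{\log(1/s)-1}\le\frac{2I_n}{\log(1/\lambda)}.$$

For $N=1$, let $\beta\ge1-\lambda$ be the probability that $S^-$ has no outlier. Let $P_z^0$ be the law of $W$ given this event and $Z=z$. Conditioning on a binary variable raises the average divergence from $P_W$ by at most that variable's entropy. Hence
$$\beta D(P^0_z\Vert P_W)\le D(P_{W|z}\Vert P_W)+h(\lambda).$$
Integrating over $\mathcal B$ and multiplying by $n$ bounds this contribution by $nI(W;U_1)+\lambda h(\lambda)$.

For $N\ge2$, convexity and (8) bound the contribution by
$$\gamma m\lambda^2+n\lambda\,\mathbb E[\pi(X_Z);Z\in\mathcal B]+n\lambda^2\,\mathbb E\pi(X_Z)\le2\gamma m\lambda^2+\lambda\kappa.$$
Substitution in (12) proves (6). ∎

## Appendix B: Asymptotic Results

In this appendix, $\nu=P_W^\infty$.

### A. Proof of Lemma 1

Let $\imath(w,S)=\log\frac{dP_{W|S}}{dP_W}(w)$. With expectations under $P_W\otimes\mu^n$,
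$$I_n\ge\mathbb E(e^{\imath/2}-1)^2\ge c\,\mathbb E\min(1,\imath^2).$$
For fixed $w,w'$, put $Y_i=\ell(w,Z_i)-\ell(w',Z_i)$, and let $\varphi$ be its characteristic function. The difference $\imath(w,S)-\imath(w',S)$ equals $-t\sum_iY_i$ plus a constant. Using $1-\cos(x-y)\le2\min(1,x^2)+2\min(1,y^2)$ and (8), we get
$$I_n\ge ce^{-4\gamma m}\iint\big(1-|\varphi(t)|^n\big)\,\nu(dw)\nu(dw').$$

Since $1-|\varphi(t)|^2=\mathbb E[1-\cos t(Y_1-Y_2)]$, Fatou's lemma gives $\liminf_{t\to0}t^{-2}(1-|\varphi(t)|^2)\ge{\rm Var}(Y_1)$. Also $|\varphi|^n\le e^{-n(1-|\varphi|^2)/2}$, so
$$\liminf_n n\big(1-|\varphi(\gamma/n)|^n\big)\ge\gamma^2{\rm Var}(Y_1)/2.$$
Finally, $\iint{\rm Var}(Y_1)\,d\nu\,d\nu=2\sigma^2$. A second use of Fatou's lemma completes the proof. ∎

### B. Proof of Sufficiency in Theorem 2(a) and (b)

Take $b=(\log n)/100$, so that $b/t\asymp n\log n$. By Lemma 1, $G_n\ge I_n\ge c/n$ eventually.

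Under condition (a), $\theta=O(n^{-2}\log^2n)$ and $\kappa=o(1/n)$. Since $I_n\le n\theta$, we also have $\varepsilon_n=o(1/n)$. Inequality (5) gives $G_n-\tilde G_n=o(1/n)$, which is $o(G_n)$.

Under condition (b),
$$\theta=O(n^{-3/2}\log n),\qquad\lambda=o\big((n\log n)^{-1/2}\big),\qquad\kappa=o\big((\log n/n)^{1/2}\big).$$
Thus $e^{4b}n\theta\to0$ and $\varepsilon_n=o(I_n)$. The second term of (6) is $o(I_n)$, and its last term is $o(1/n)$. Hence $I_n-\tilde I_n=o(I_n)$. ∎

### C. Proof of Sufficiency in Theorem 2(c)

Assume $F(x)\le Cx^{-2}$. Expectations in this proof are under $\nu\otimes\mu^n$. Define
$$\delta=\gamma(L_e-L_\mu)\ge-\gamma m,\qquad R=\nu(|\delta|),\qquad\zeta=\delta-\nu(\delta),\qquad\Lambda=\log\nu(e^{-\zeta})\ge0.$$
Then $\xi=\log(dP_{W|S}/d\nu)=-\zeta-\Lambda$. Put
$$g(S)=\nu\big(\xi(e^\xi-1)\big)=\nu(\delta)-P_{W|S}(\delta)\in[0,R+\gamma m].$$
By (2), $G_n=\mathbb Eg$.

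*Step 1: large deviations of the empirical risk.* Fix $x>0$. Let $\delta_1$ and $\delta_2$ be the centered sums of $\min(X_{Z_i},x)$ and $(X_{Z_i}-x)_+$, respectively. Uniformly in $w$, the tail bound gives
$$\mathbb E_Z(X_Z-x)_+\le Ct^2/x,\qquad\mathbb E_Z\min(X_Z,x)^4\le Ct^2x^2,\qquad\mathbb E_Z\min(X_Z,x)^2=O(n^{-2}\log n).$$
Hence $\mathbb E|\delta_2|\le C/(nx)$ and $\mathbb E\delta_1^4\le Cx^2/n+o(1/n)$. Since $(|\delta|-x)_+\le\delta_1^4/x^3+|\delta_2|$,
$$\limsup_n n\,\mathbb E(|\delta|-x)_+\le C/x.\tag{13}$$
By Jensen's inequality, (13) also holds with $R$ in place of $|\delta|$. Consequently, for $y\ge1$,
$$\limsup_n n\,\mathbb E[g;R>y]\le C/y.\tag{14}$$

We claim that, for every $\epsilon>0$,
$$\mathbb E(|\zeta|-\epsilon)_+=o(G_n).\tag{15}$$
If $\sigma^2=\infty$, the left side is $O(1/n)$ by (13), while $nG_n\to\infty$ by Lemma 1.

If $\sigma^2<\infty$, then $\mathbb E\,n\zeta^2=\gamma^2\sigma^2$. The central limit theorem, applied for each $w$, shows that $\sqrt n\,\zeta$ converges in law to a Gaussian mixture with this same second moment. So $n\zeta^2$ is uniformly integrable. The left side of (15) is then at most $\epsilon^{-1}\mathbb E[\zeta^2;|\zeta|>\epsilon]=o(1/n)$, and Lemma 1 proves the claim.

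*Step 2: large values of $|\xi|$ are negligible.* Fix $y\ge1$ and let $K=e^{\gamma m+y}$. On $\{R\le y\}$, we have $e^\xi\le e^{-\zeta}\le K$ and $\Lambda\le K\nu(|\zeta|)$. Thus $|\xi|\le|\zeta|+K\nu(|\zeta|)$ there. With $\epsilon'=\epsilon/(2+2K)$,
$$\begin{aligned}\mathcal E(\epsilon)&:=\mathbb E[\xi(e^\xi-1);|\xi|>\epsilon]\\&\le\mathbb E[g;R>y]+2K\,\mathbb E[(|\xi|-\epsilon/2)_+;R\le y]\\&\le\mathbb E[g;R>y]+2K(1+K)\,\mathbb E(|\zeta|-\epsilon')_+.\end{aligned}$$
Divide by $G_n$, let $n\to\infty$, and then let $y\to\infty$. By (14), (15) and Lemma 1,
$$\mathcal E(\epsilon)=o(G_n).\tag{16}$$
Since $G_n\le\epsilon(e^\epsilon-1)+\mathcal E(\epsilon)$ for every $\epsilon$, we also have $G_n\to0$.

*Step 3: mutual and lautum information.* Put
$$I'=\mathbb E\phi(e^\xi),\qquad L'=\mathbb E(e^\xi-1-\xi),\qquad D_0=D(P_W\Vert\nu).$$
Then $I'+L'=G_n$ and $I_n=I'-D_0$, so $L(W;S)=L'+D_0$. The integrands of $I'$ and $L'$ are non-negative, sum to $\xi(e^\xi-1)$, and have ratio tending to $1$ as $\xi\to0$. Hence (16) gives $I'-L'=o(G_n)$.

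It remains to bound $D_0=\nu(\phi(f))$, where $f(w)=\mathbb E_Se^{\xi(w,S)}$. For every $w$, we have $\mathbb E_S\xi=-\mathbb E\Lambda=-L'$. Thus $f\ge1-G_n$, and so $\nu(|f-1|)\le2G_n$.

Where $f\le1+2\epsilon$, use $\phi(f)\le(f-1)^2\le\max(2\epsilon,G_n)|f-1|$. Elsewhere, $\phi(f)\le2\Phi(f)$ for the convex function
$$\Phi(r)=\big(\phi(r)-\phi(1+\epsilon)\big)\mathbf 1\{r>1+\epsilon\}.$$
Jensen's inequality now yields
$$D_0\le2\max(2\epsilon,G_n)G_n+2\mathcal E(\log(1+\epsilon)).$$
So $D_0=o(G_n)$, and $I(W;S)\sim L(W;S)$.

*Step 4: the constant.* Lemma 1 covers $\sigma^2=\infty$. For finite $\sigma^2$, use $g=e^{-\Lambda}\nu(\zeta(1-e^{-\zeta}))$ to write
$$n\,\mathbb E[g;R\le y]=\mathbb E\Big[n\zeta^2\cdot\mathbf 1\{R\le y\}e^{-\Lambda}\frac{1-e^{-\zeta}}{\zeta}\Big].$$
The factor multiplying $n\zeta^2$ lies in $[0,K]$ and tends to $1$ in probability. By uniform integrability, the expression tends to $\gamma^2\sigma^2$. Letting $y\to\infty$ in (14) proves $nG_n\to\gamma^2\sigma^2$. ∎

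### D. Proof of Sufficiency in Theorem 2(d)

Let $\bar\rho=\mathbb E\rho$. Let $\mathbb E_w$ denote expectation over $S^-$ reweighted by $(d\rho/d\bar\rho)(w)$, and put $\nu_w=\mathbb E_w\rho$. Then
$$k(w,z):=\frac{dP_{W|z}}{d\bar\rho}(w)=e^{-X_z(w)}\,\mathbb E_w[1/a_z].$$
Since $1\le1/a_z\le\rho(e^{X_z})$,
$$\max(|k-1|,|\log k|)\le X_z(w)+\nu_w(e^{X_z}-1).$$
The probability measure $\nu_w$ does not depend on $z$. Under an exponential tail, Minkowski's inequality therefore bounds the $L^3(\mu)$ norm of the right side by $O(1/n)$, uniformly in $w$.

The same bounds hold for $r-1$ and $\log r$, where $r=dP_{W|z}/dP_W=k/\mathbb E_Zk$. Using $0\le r-1-\log r\le(r-1)\log r$, we obtain
$$|I_{\chi^2}(W;Z)-I_{\rm SKL}(W;Z)|\le\mathbb E_{P_W\otimes\mu}\big[(r-1)^2|\log r|\big]=O(n^{-3}).$$
Part (a) and Lemma 1 give $I_{\rm SKL}(W;Z)\ge c/n^2$ eventually, which proves the claim. ∎

### E. Proof of the Upper Bounds in Theorem 3

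For part 1, take $b=c\log n$. We have $\theta=O(n^{-\min(q,2)}\log n)$ and $\kappa=O((n\log n)^{1-q})$. For $1<q<3$, the inequality $2-2\min(q,2)<1-q$ holds. So $\varepsilon_n=o((n\log n)^{1-q})$ when $c$ is small enough, and (5) gives the bound.

For part 2, we truncate the loss, as in [7]. Let $r=dP_{W,Z}/d(P_W\otimes\mu)$ and $j=I(W;Z)$. Since $\phi(r)\ge(1-r)_+^2/2$, splitting the loss at level $x$ and applying Cauchy–Schwarz gives
$${\rm gen}\le\mathbb E_{P_W\otimes\mu}[\ell\,(1-r)_+]\le C\big(\sqrt j\,x^{1-q/2}+x^{1-q}\big).$$
Taking $x=j^{-1/q}$ yields $G_n\le C(\tilde G_n/n)^{1-1/q}$. It now suffices to prove $j\ge c/n^2$, since $\tilde G_n\ge nj$.

Because $\sigma^2>0$, there is a set $A\subset\mathcal W$ for which ${\rm Cov}_\nu(\mathbf 1_A,\ell(\cdot,Z))$ is not almost surely constant. Put
$$Y_n=n\big(\rho^Z(A)-\rho(A)\big)=-a_Z^{-1}{\rm Cov}_\rho\big(\mathbf 1_A,n(1-e^{-X_Z})\big).$$
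By the law of large numbers, $d\rho/d\nu\to1$ in probability. This density is bounded by $2e^{\gamma m}$ with probability tending to $1$. Dominated convergence thus gives $Y_n\to-\gamma\,{\rm Cov}_\nu(\mathbf 1_A,\ell(\cdot,Z))$ in probability.

Moreover, $|Y_n|\le n(1-a_Z)\le\gamma\rho(\ell(\cdot,Z))$. These variables are uniformly integrable, because $\mathbb E(\rho(\ell(\cdot,Z))-x)_+\le\int_x^\infty F$. It follows that
$$n\big(P_{W|Z}(A)-P_W(A)\big)=\mathbb E[Y_n|Z]-\mathbb EY_n$$
has a nonzero limit in $L^1$. Pinsker's inequality gives $j\ge c/n^2$ eventually. ∎

## Appendix C: Examples

Write ${\rm sig}(x)=1/(1+e^{-x})$.

### A. Proof of Lemma 2

A fixed block has bounded loss, so $nG_n\to\gamma^2\sigma^2$ for it by Appendix B-C. It also satisfies $G_n\le\gamma pM$ for all $n$. We can therefore choose blocks inductively, with $n_k=n(M_k)$, so that
$$M_{k+1}\ge2M_k,\qquad p_{k+1}\le p_k/2,\qquad\gamma^2\sigma_k^2<2^{-k},$$
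and, for all $j<k$,
$$n_kG^{(j)}_{n_k}\le2^{-j},\qquad\gamma p_kM_k\le2^{-k}/n_j.$$
Here the superscript identifies the block. These choices give $\sum_{j\ne k}G^{(j)}_{n_k}\le1/n_k$.

Take the product of the priors, the product of the data distributions, and the sum of the losses. Almost surely a sample has finitely many non-null coordinates, and we restrict $\mathcal Z$ to such samples. If the last non-null coordinate is $k$, the total loss is at most $M_k$. Hence
$$F(x)\le\sum_{k:M_k>x}p_k\le CT(x),\qquad m\le\sum_kp_kM_k<\infty.$$
The first bound uses the geometric decay of $p_k$ and the monotonicity of $T$.

Both measures in (1) factor over the blocks. So $\sigma^2=\sum_k\sigma_k^2\in(0,\infty)$, and all five quantities in the lemma are additive over blocks. In each block they lie in $[0,G_n^{(j)}]$, which proves the lemma. ∎

### B. Proof of Lemma 3

Let $\Sigma=\sum_iZ_i$. Then $\mathbb P(W=1|S)={\rm sig}(u\Sigma-v)$. By (2) and $\mathbb E\Sigma=0$,
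$$G_n=u\,\mathbb E\big[\Sigma\big({\rm sig}(u\Sigma-v)-{\rm sig}(-v)\big)\big].$$
The integrand is non-negative. The event $\Sigma=1$ contributes at least $(1-o(1))\alpha u/2$.

The samples in $S^-$ sum to each of $2$ and $-2$ with probability at least $(1-o(1))\alpha^2/8$. So, for every $z$, both values of $W$ eventually have $P_{W|z}$-probability at least $\alpha^2/20$. Since $\mathbb P(Z\ne Z')\le2p$, (10) gives
$$\tilde G_n\le2\alpha\log(20/\alpha^2)\le5\alpha\log(1/\alpha).$$

The posterior equals $\pi$ when all samples are null. Therefore
$$I_n\le\mathbb ED(P_{W|S}\Vert\pi)\le\alpha\log(1+e^v)\le\alpha(v+1).$$
Finally, $L_\mu$ is constant, so $P_W^\infty=\pi$ and $\sigma^2=\pi(0)\pi(1)pM^2/4$. ∎

### C. Proof of Lemma 4

Here $np\asymp M^{-1/2}$ and $1/n\asymp d/M$. With $j$ non-null samples, the posterior odds of the cube lie between $e^{(7j-12)d}$ and $e^{(8j-12)d}$. Hence
$$\mathbb P(W\ne*)\le(np)^2+e^{-4d}=O(1/M),\qquad I_n\le H(W)=O(d/M)=O(1/n).$$

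Let $V_i=\mathbf 1\{Z_i\ne0\}$. Subadditivity of entropy and conditioning give
$$\begin{aligned}I_n-\tilde I_n&=\sum_iH(Z_i|W)-H(S|W)\\&\ge\sum_iH(Z_i|W,V)-H(S|W,V)\\&\ge\mathbb P\Big(\sum_iV_i=2\Big)\,I\big(Z_1;Z_2\,\big|\,W,V=(1,1,0,\dots,0)\big).\end{aligned}$$

Given this value of $V$, the event $W=*$ has probability at most $e^{-2d}$ for every $Z_1,Z_2$. So $(Z_1,Z_2,W)$ is within total variation $e^{-2d}$ of $d$ independent copies of a binary triple. In that triple, $z_1,z_2$ are independent uniform signs and
$$P(w|z_1,z_2)\propto e^{-\mathbf 1\{w\ne z_1\}-\mathbf 1\{w\ne z_2\}}.$$
Given $w$, the table of $(wz_1,wz_2)$ is proportional to
$$\begin{pmatrix}{\rm sig}(2)&1/2\\1/2&{\rm sig}(-2)\end{pmatrix}.$$
Its determinant is nonzero, so the conditional mutual information of the triple is a constant $c_1>0$.

On an alphabet $\mathcal A$, laws within total variation $\epsilon\le1/2$ have entropies within $\epsilon\log|\mathcal A|+h(\epsilon)$. The conditional mutual information above is therefore at least $c_1d-o(1)$. Since $\mathbb P(\sum_iV_i=2)\asymp1/M$, we get $I_n-\tilde I_n\ge c/n$.

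This also shows $\sigma^2>0$. Finally,
$$\sigma^2\le M^2P_W^\infty(W\ne*)\le M^2e^{\gamma pM-12d}\to0.\qquad∎$$

### D. Proof of Necessity in Theorem 2

*Part (a).* If the condition fails, then $T(M)\ge cM^{-2}\log M$ on an unbounded set. Apply Lemma 3 with
$$p=M^{-2}\log M,\qquad n=\Big\lfloor\frac{\gamma M}{120\log M}\Big\rfloor,\qquad v=u/2.\tag{17}$$
Then $u\ge60\log M$, $\sigma^2\to0$, and eventually $\log(1/\alpha)\le2\log M$. The block therefore satisfies
$$\tilde G_n\le10\alpha\log M\le G_n/2,\qquad G_n\ge\gamma pM/6\ge c/n.$$
Lemma 2 gives a problem in $\mathcal C(T)$ for which $n(G_n-\tilde G_n)$ and $(G_n-\tilde G_n)/G_n$ stay bounded away from zero along a subsequence.

*Part (b).* If the condition fails, then $T(M)\ge cM^{-3/2}\log M$ on an unbounded set. Lemmas 4 and 2 give a problem with $I_n=O(1/n)$ and $I_n-\tilde I_n\ge c/n$ along a subsequence.

*Part (c).* If the condition fails, then $\beta=\min(M^2T(M),\log M)\to\infty$ along a sequence of values of $M$. Apply Lemma 3 with
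$$p=\beta/M^2,\qquad n=\lfloor M/\sqrt\beta\rfloor,\qquad v=\sqrt u.$$
Then $u\asymp\sqrt\beta$, and
$$\sigma^2\le\beta e^{-v}\to0,\qquad nG_n\ge c\sqrt\beta\to\infty,\qquad I_n/G_n\le3(v+1)/u\to0.$$
The problem from Lemma 2 has finite $\sigma^2$. Along a subsequence, it has $nG_n\to\infty$ and $I(W;S)/L(W;S)\to0$.

*Part (d).* If the condition fails, choose $M_k\ge2^k$ with $T(M_k)\ge e^{-M_k/k}$. Put $p_k=2^{-k-1}e^{-M_k/k}$ for $k\ge1$. Let $\mathcal W=\mathbb R/\mathbb Z$ carry the uniform prior.

With probability $p_k$, a sample is a uniformly rotated arc of length $p_k^2$. Its loss is $0$ on the arc and $M_k$ elsewhere. The remaining probability, which is at least $1/2$, goes to a null sample. Then $F\le T$ and $\sum_kp_kM_k^2<\infty$. So the problem lies in $\mathcal C(T)$ and has $0<\sigma^2<\infty$.

By rotation invariance, $P_W$ is uniform. Fix $n$. Since $\log(1/p_k)=o(M_k)$, we have $e^{-tM_k}\le p_k^2$ for large $k$. All samples in $S^-$ are null with probability at least $2^{1-n}$. For a sample $z$ of type $k$, it follows that $dP_{W|z}/dP_W\ge2^{-n}p_k^{-2}$ on its arc. Thus
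$$1+I_{\chi^2}(W;Z)\ge4^{-n}/p_k$$
for all large $k$. The $\chi^2$ information is infinite for every $n$, whereas $I_{\rm SKL}(W;Z)\le\gamma m/n$. ∎

### E. Proof of the Lower Bounds in Theorem 3

For part 1, use (17) with $p=M^{-q}$ instead. Since $q<3$, we still have $\log(1/\alpha)\le2\log M$ eventually. The block satisfies
$$G_n-\tilde G_n\ge G_n/2\ge\gamma M^{1-q}/12\asymp(n\log n)^{1-q}.$$

For part 2, take $p=M^{-q}$, $n=\lfloor(M^q/\log M)^{1/2}\rfloor$ and $v=u/2$. Since $q<2$, $u$ grows at least as a positive power of $M$, so $\sigma^2\to0$. Lemma 3 gives
$$\tilde G_n=O(1/n),\qquad G_n\ge\gamma M^{1-q}/6\asymp(n^2\log n)^{1/q-1}.$$
In each case, Lemma 2 transfers these bounds to a single problem in $\mathcal C(x^{-q})$. ∎
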